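# On the size of linear optimality tests for the inverse perfect matching problem in sparse networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** An inverse maximum perfect matching problem requires a given perfect matching to be optimal for the modified profits. We ask how many linear inequalities are needed to express this requirement in a sparse network, when auxiliary variables are allowed. In a bipartite network, one inequality per arc is enough. We construct networks with at most $n$ nodes and maximum degree three that need $n^2/2^{O(\sqrt{\log n})}$ inequalities. More generally, for $n$ nodes and $m$ arcs with $n\le m\le n^2$, the worst-case number lies between $nm/2^{O(\sqrt{\log n})}$ and $2nm$. It is $\Theta(nm)$ when $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. It follows that excluding negative cycles takes $n^{2-o(1)}$ inequalities in every undirected bounded-degree expander. For the assignment problem, we also determine how many basic trees a fixed family needs in order to test optimality by the signs of reduced costs.

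**Keywords:** Inverse problem, perfect matching, optimality condition, extended formulation

**AMS Subject classification:** 05C70, 90C27, 90C57

## 1. Introduction

Let $G(V,A)$ be an undirected network with $n$ nodes and $m$ arcs, and let $M$ be a perfect matching of $G$. Denote by $K(G,M)$ the cone of profit vectors in $\mathbb R^A$ for which $M$ is a maximum perfect matching. Given profits $\mathbf c$, bounds $\mathbf l,\mathbf u$ and a distance function, the inverse maximum perfect matching problem is

$$
\min\ \operatorname{dist}(\mathbf c,\hat{\mathbf c})\qquad\text{subject to}\qquad \hat{\mathbf c}\in K(G,M),\quad -\mathbf l\le \hat{\mathbf c}-\mathbf c\le \mathbf u. \tag{1}
$$

Liu and Zhang [10] treated the problem (1) for the $l_1$ and $l_\infty$ norms, and Liu and Yao [9] treated it for the Hamming distances. Tayyebi [13] solved the bottleneck-type Hamming case with $O(\log n)$ tests of membership in $K(G,M)$.

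For the assignment problem, Duin and Volgenant [6] had proposed a very small membership test. It checks one linear inequality for each arc outside $M$, namely the nonnegativity of a reduced cost, and it takes these reduced costs from several basic trees. Tayyebi [13] showed that this test can accept an assignment that is not optimal.

This leads to our question. How small can a correct linear test be? In particular, can its size always be close to the number of arcs? We allow auxiliary variables, such as node potentials, so any linear programming model of the first constraint of (1) counts as a test.

For bipartite networks, duality gives a test with at most $m$ inequalities. For general networks, Rothvoss [12] proved that the perfect matching polytope needs exponentially many inequalities. Ventura and Eisenbrand [14] showed, however, that $O(n^3)$ suffice to describe it near one matching, and Walter and Weltge [15] gave another proof. The sparse form of this bound is $O(nm)$. The closest lower bound in the literature that we know is the recent near-cubic bound for the spanning tree polytope of the complete graph [17]. Bounds for complete graphs cannot settle the sparse case, since even a cubic one is only of order $m^{3/2}$.

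We prove that the correct worst-case exponent of $m$ is $2$. There are networks of maximum degree three for which every linear test has $n^2/2^{O(\sqrt{\log n})}$ inequalities. Moreover, the bound $O(nm)$ is optimal in the worst case up to a constant factor when $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, and up to a factor $n^{o(1)}$ at every density. These results concern the size of a formulation that serves all profit vectors. They are not lower bounds on running time.

Section 2 proves these bounds. Section 3 counts the trees needed to repair the test of [6], and then compares the negative cycle condition in directed and undirected networks. Section 4 concludes. Logarithms are to base 2.

## 2. Inverse perfect matching problem

A cycle $C$ is *alternating* if every second arc of $C$ lies in $M$. As in [13], its cost is

$$\mathbf c(C)=\sum_{e\in C\cap M}c_e-\sum_{e\in C\setminus M}c_e .$$

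By the classical exchange argument [2], $\mathbf c\in K(G,M)$ if and only if $\mathbf c(C)\ge0$ for every alternating cycle $C$.

**Definition 1.** *A linear test is a finite system of linear equations and non-strict linear inequalities in $\mathbf c$ and a vector $\mathbf y$ of real auxiliary variables. Its coefficients may depend arbitrarily on $G$ and $M$. It accepts $\mathbf c$ if the system holds for some $\mathbf y$. Its size is its number of inequalities. We denote by $\tau(G,M)$ the least size of a test that accepts exactly $K(G,M)$.*

Thus $\tau(G,M)$ is the extension complexity of $K(G,M)$.

We call the arcs of $M$ *links*, and we write $\bar u$ for the node matched to $u$. A set $S\subseteq V$ is *tight with base $v$* if $v$ is the only node of $S$ whose partner lies outside $S$. Let $\mathbf c^S$ give profit 1 to the arcs with both ends in $S$ and profit 0 to all other arcs. If $S$ is tight, then $\mathbf c^S\in K(G,M)$, because $M$ has $(|S|-1)/2$ arcs inside $S$ and no matching has more.

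The following upper bound is essentially that of [14, 15]. We include a proof in our notation.

**Theorem 1.** *For every network, $\tau(G,M)\le 2nm$.*

*Proof.* Take variables $\mathbf y\in\mathbb R^V$ and $\mathbf g^v\in\mathbb R^A$ for $v\in V$, and impose

$$
\begin{aligned}
c_{uw}&=y_u+y_w+\sum_{v\in V}g^v_{uw} &&\text{for every arc }(u,w),\\
g^v_{uw}&\le g^v_{u\bar u} &&\text{for all nodes } u\ne v \text{ and all arcs }(u,w)\notin M.
\end{aligned}\tag{2}
$$

Suppose that (2) holds, and let $C$ be an alternating cycle. For a given $v$, orient $C$ so that no arc outside $M$ enters $v$. Every such arc then enters some $u\neq v$ and is followed by the link $(u,\bar u)$. Hence $\mathbf g^v(C)\ge0$. The potentials cancel along $C$, so $\mathbf c(C)\ge0$.

Conversely, let $\mathbf c\in K(G,M)$. By Edmonds' description of the perfect matching polytope [7] and complementary slackness, there are potentials $\mathbf y$ and numbers $\lambda_S\ge0$, indexed by tight sets, such that

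$$c_{uw}\le y_u+y_w+\sum_S\lambda_Sc^S_{uw},$$

with equality on $M$. Let $\mathbf g^v$ be the sum of $\lambda_S\mathbf c^S$ over the sets with base $v$. These vectors satisfy the inequalities in (2). Decreasing one of them on the arcs outside $M$ gives the equations as well. □

Our lower bound starts from the factorization argument of Yannakakis [16].

**Lemma 1.** *Suppose that a test of size $s$ accepts a nonempty subset of $K(G,M)$. Then there are nonnegative functions $a_0,\dots,a_s$ and $b_0,\dots,b_s$ such that*

$$\mathbf c(C)=\sum_{t=0}^{s}a_t(\mathbf c)\,b_t(C)$$

*for every accepted vector $\mathbf c$ and every alternating cycle $C$.*

*Proof.* Fix a solution $\mathbf y$ for each accepted $\mathbf c$. Let $a_t(\mathbf c)$ be the slack of the $t$-th inequality, and let $a_0=1$. The inequality $\mathbf c(C)\ge0$ holds on all solutions of the system. By Farkas' lemma, $\mathbf c(C)$ is therefore a nonnegative combination of the slacks and the constant 1, with coefficients depending only on $C$. □

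We shall build a network containing many alternating cycles that consist of two long arms and a short bridge. Each term of Lemma 1 will be shown to account for very little of their cost, for two reasons. It can be useful for only a small fraction of the routes through the bridge. It can also be useful at only a few stages in the growth of an arm, since otherwise it would be positive on a cycle of cost zero.

### 2.1. The network

Fix integers $1\le\beta\le\nu$, and put

$$N=2^\nu,\qquad d=2^\beta,\qquad h=\lceil \nu/\beta\rceil .$$

Let $\Gamma=\{0,1\}^\nu$ with addition modulo 2. We identify $\Gamma$ with $\{0,\dots,N-1\}$ by binary expansion. For $t\ge1$, let $H_t$ be the subgroup supported on the coordinates $(t-1)\beta+1,\dots,t\beta$, read modulo $\nu$. The sum of any $k$ consecutive subgroups has $\min(N,d^k)$ elements. In particular, any $h$ consecutive subgroups sum to $\Gamma$.

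Name the two nodes of each link $z$ as $z^-$ and $z^+$. A *ladder of length $\ell\ge h$* has layers $0,\dots,\ell$, each consisting of $N$ links labelled by $\Gamma$. If $z$ is in layer $t-1$, $w$ is in layer $t$, and their labels differ by an element of $H_t$, then $(z^+,w^-)$ is an arc outside $M$. A *route* is a sequence of links, one from each layer, joined by these arcs. The differences of consecutive labels are its *increments*.

Any $h$ consecutive increments can produce each element of $\Gamma$ in the same number of ways. This gives the following property.

**(P)** In a uniformly random route with prescribed ends, the first $\ell-h$ increments are independent and uniform in their subgroups. The same holds for the last $\ell-h$ increments.

A *switch* consists of $2h$ ladders of length $2h$ that share their first layer (the inputs) and their last layer (the outputs). The next lemma is a version of Cantor's construction of nonblocking networks [5].

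**Lemma 2.** *Given pairwise disjoint routes in a switch, any unused input and unused output can be joined by a route disjoint from all of them.*

*Proof.* Choose a ladder uniformly, and then a uniform route in it with the required ends. Let $\gamma$ be the label of the input. For $1\le t\le h$, put $L=\gamma+H_1+\dots+H_t$. By (P), the link in layer $t$ is uniform among the $2h|L|$ links of that layer with labels in $L$.

An existing route can use one of these links only if its input lies in $L$. Hence at most $|L|$ of them are occupied, and a collision in layer $t$ has probability at most $1/(2h)$. For $t>h$, the same argument applies from the output side. There are only $2h-1$ inner layers, so some route has no collision. □

The network $G$ starts with $3N$ links: $x_0,\dots,x_{N-1}$, then $y_0,\dots,y_{N-1}$, and $N$ *pool* links. We add the following parts, whose inner layers are all disjoint.

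* Four switches: from the $x$-links to the pool, from the pool to the $x$-links, from the $y$-links to the pool, and from the pool to the $y$-links.
* The *bridge*, a ladder of length $4h+1$ from the $x$-links to the $y$-links. In its last step only, the arcs end at the nodes $y_j^+$ instead of $y_j^-$.
* The arc $(x_0^-,y_0^-)$.

The matching $M$ consists of all links. There are $(16h^2-4h+3)N$ links and $(16h^2+4h+1)Nd+1$ other arcs. Hence $G$ has at most $32h^2N$ nodes and at most $32h^2Nd$ arcs.

Let $Z$ be the set of inner links of the bridge. A *crossing* from $x_i$ to $y_j$ is the sequence $z=(z_1,\dots,z_{4h})$ of inner links of a bridge route with these ends. We also regard it as a subset of $Z$. It splits into four consecutive *quarters* of $h$ links each.

**The cycles.** A sequence $p=(p_1,\dots,p_i)$ of distinct pool links, with $i<N$, defines an alternating path

$$P(p):\quad x_0\to p_1\to x_1\to p_2\to\cdots\to p_i\to x_i .$$

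Each arrow is a route in the appropriate switch. We choose these routes in order, always taking the lexicographically first one that avoids the earlier routes of that switch. This is possible by Lemma 2. If $p'$ extends $p$, then $P(p')$ extends $P(p)$. Define $Q(q)$ in the same way from the $y$-links.

Let $p$ and $q$ be disjoint sequences of lengths $i$ and $j$, and let $z$ be a crossing from $x_i$ to $y_j$. Then $P(p)$, $z$, the reverse of $Q(q)$, and the arc $(x_0^-,y_0^-)$ form an alternating cycle $C(p,q,z)$.

**The profits.** A *state* is a triple $\sigma=(p,q,v)$. Here $p$ and $q$ are disjoint sequences of distinct pool links, each of length less than $N/2$, and $v$ is a further pool link.

Let $P_\sigma$ be the initial part of $P(p,v)$ ending with the link $v$, where $(p,v)$ is $p$ followed by $v$. Define $Q_\sigma$ likewise from $Q(q,v)$. Let $W_\sigma$ consist of all links outside $Z$ that lie on neither $P_\sigma$ nor $Q_\sigma$. For $U\subseteq Z$, the node $v^+$ together with the nodes of the links in $W_\sigma\cup U$ forms a tight set. Denote its profit vector by $\mathbf c^{\sigma,U}$.

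A *run* of a set of links, along a path or cycle, is a maximal nonempty stretch of consecutive links from that set.

**Lemma 3.** *Let $\sigma=(p,q,v)$ be a state, and let $U\subseteq Z$. The following statements hold whenever the cycles in them are defined.*

1. *The cost $\mathbf c^{\sigma,U}(C(p,q,z))$ is the number of runs of $U$ along $z$. In particular, it is at most $2h$.*
2. *If $p'$ begins with $(p,v)$ and $U\cap z$ is the first half of $z$, then $\mathbf c^{\sigma,U}(C(p',q,z))=0$.*
3. *If $q'$ begins with $(q,v)$ and $U\cap z$ is the second half of $z$, then $\mathbf c^{\sigma,U}(C(p,q',z))=0$.*

*Proof.* Put $T=W_\sigma\cup U$. Each of the cycles contains $x_0\notin T$. A run of $T$ with $k$ links contains $k-1$ other arcs, so it contributes 1 to the cost. The only other possible contribution is $-1$, from an arc joining $v^+$ to a link of $T$.

In case 1, the cycle avoids both $v$ and $W_\sigma$, which gives the claim.

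In case 2, the path $P(p')$ begins with $P_\sigma$. Its remaining links lie on neither $P_\sigma$ nor $Q_\sigma$, so they belong to $W_\sigma$. Together with the first half of $z$, they form the only run of $T$. This run is joined to $v^+$, so the cost is $1-1=0$.

Case 3 is the same, because the paths $Q$ also leave each pool link through its node marked $+$. □

### 2.2. Two estimates

From now on, expectations over $U$ refer to a uniformly random subset of $Z$. Let $f:2^Z\to\mathbb R$, let $z$ be a crossing, and let $\mu,\mu'\in\{0,1\}$. Define $f_{\mu\mu'}(z)$ as the expectation of $f(U)$ under the following conditions:

* $U$ avoids the first and fourth quarters of $z$;
* $U$ contains the second quarter if $\mu=1$, and avoids it if $\mu=0$;
* $U$ contains the third quarter if $\mu'=1$, and avoids it if $\mu'=0$.

Put

$$\Delta(f,z)=f_{10}(z)+f_{01}(z)-f_{11}(z)-f_{00}(z).$$

We use the Fourier expansion $f(U)=\sum_{R\subseteq Z}\hat f(R)(-1)^{|R\cap U|}$ and Bonami's hypercontractive inequality ([4]; see [11, Chapter 9]):

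$$\sum_{R\subseteq Z}3^{-|R|}\hat f(R)^2\le\big(\mathbb E|f|^{4/3}\big)^{3/2}. \tag{3}$$

**Lemma 4.** *Let $0\le f\le1$ and $\alpha=\mathbb Ef$. Let $z$ be a uniformly random crossing with prescribed ends, conditioned either on its first quarter or on its fourth quarter. Then*

$$\mathbb E_z\,\Delta(f,z)^2\le\frac{16\cdot6^{4h}}{Nd}\,\alpha^{3/2}.$$

*Proof.* By symmetry, assume that the first quarter is fixed. Let $h<k\le2h<t\le3h$. By (P), the probability that $z_k$ and $z_t$ are two specified links is at most

$$\frac1{\min(N,d^{k-h})\,\min(N,d^{t-k})}\le\frac1{Nd}. \tag{4}$$

Indeed, both factors in the denominator are at least $d$. Either one of them equals $N$, or their product is $d^{t-h}\ge d^{h+1}\ge Nd$.

Call $R\subseteq Z$ *relevant* if $|R|\le 4h$ and $R$ meets both the layers $h+1,\dots,2h$ and the layers $2h+1,\dots,3h$. A Fourier term with $R\not\subseteq z$ vanishes in all four conditional expectations. A term with $R\subseteq z$ that misses the second or the third quarter cancels in $\Delta$. Each remaining term contributes at most $4|\hat f(R)|$ in absolute value. Hence, by the Cauchy–Schwarz inequality,

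$$\Delta(f,z)^2\le16\cdot2^{4h}\sum_{R\subseteq z,\ R\text{ relevant}}\hat f(R)^2 .$$

By (4), a relevant set is contained in $z$ with probability at most $1/(Nd)$. By (3), $\sum_{|R|\le4h}\hat f(R)^2\le3^{4h}\alpha^{3/2}$. Taking expectations gives the result. □

The second estimate combines sprinkling with a disjoint-events argument of the kind used for set-pair inequalities [3].

**Lemma 5.** *Let $R_1,\dots,R_t$ be $k$-element subsets of $Z$, and put*

$$\theta_i=\Pr[\,R_{i'}\not\subseteq U\text{ for all }i'>i\mid R_i\subseteq U\,].$$

*Then $\sum_i\sqrt{\theta_i}\le4^k$.*

*Proof.* Let $U'$ and $U''$ be independent random sets, each containing every element independently with probability $1/4$. Their union has density $7/16$, so we may couple them with $U$ so that $U'\cup U''\subseteq U$.

Let $\eta_i$ be the probability that $U'\cup R_i$ contains no later set $R_{i'}$. The corresponding probability for $U\cup R_i$ is $\theta_i$. Hence $\theta_i\le\eta_i^2$.

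Now $4^{-k}\eta_i$ is the probability that $i$ is the largest index with $R_i\subseteq U'$. These events are disjoint, so $\sum_i\eta_i\le4^k$. □

### 2.3. The lower bound

**Theorem 2.** *For the network of Section 2.1, suppose that a linear test of size $s$ accepts every 0–1 vector in $K(G,M)$ and no vector outside $K(G,M)$. Then*

$$s+1\ge 2^{-20h-12}N^2d .$$

*Proof.* As in the hyperplane separation method used in [12], we give a linear functional that is large on the cost function and small on each term of Lemma 1.

*Step 1: the functional.* Choose $i$ and $j$ independently and uniformly from $\{0,\dots,N/2-1\}$. Choose a uniform state $\sigma=(p,q,v)$ whose sequences have lengths $i$ and $j$. Independently of this state, choose a uniform crossing $z$ from $x_i$ to $y_j$. For a function $F(\mathbf c,C)$, put $F_{\sigma,z}(U)=F(\mathbf c^{\sigma,U},C(p,q,z))$ and

$$\Phi(F)=\mathbb E_{\sigma,z}\Big[\Delta(F_{\sigma,z},z)-\frac1{4h}\,\mathbb E_UF_{\sigma,z}(U)\Big].$$

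For $F(\mathbf c,C)=\mathbf c(C)$, Lemma 3(1) gives $\Delta=1+1-1-0=1$ and $\mathbb E_UF_{\sigma,z}\le2h$. Thus $\Phi(F)\ge1/2$. The test accepts all vectors $\mathbf c^{\sigma,U}$, so it remains to prove

$$\Phi(ab)\le\frac{2^{20h+11}}{N^2d} \tag{5}$$

for each term $a(\mathbf c)b(C)$ of Lemma 1. Note that $0\le a(\mathbf c)b(C)\le\mathbf c(C)$.

*Step 2: critical pairs.* For each state, put

$$a_\sigma=\max_Ua(\mathbf c^{\sigma,U}),\qquad f_\sigma(U)=a(\mathbf c^{\sigma,U})/a_\sigma,\qquad \alpha_\sigma=\mathbb Ef_\sigma ,$$

where $f_\sigma=0$ if $a_\sigma=0$. Then $0\le f_\sigma\le1$. By Lemma 3(1), the number $w(\sigma,z)=a_\sigma\, b(C(p,q,z))$ lies in $[0,2h]$. We have

$$\Phi(ab)=\mathbb E_{\sigma,z}\Big[w(\sigma,z)\Big(\Delta(f_\sigma,z)-\frac{\alpha_\sigma}{4h}\Big)\Big].$$

Call $(\sigma,z)$ *critical* if the expression in the square brackets is positive. For a critical pair, $b(C(p,q,z))>0$, $\alpha_\sigma>0$ and $\Delta(f_\sigma,z)>\alpha_\sigma/(4h)$. The expression is then at most

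$$2h\,\Delta(f_\sigma,z)\le 8h^2\,\Delta(f_\sigma,z)^2/\alpha_\sigma .$$

Since $f_\sigma\ge0$, a critical pair satisfies at least one of

$$(f_\sigma)_{10}(z)\ge\frac{\alpha_\sigma}{8h},\qquad (f_\sigma)_{01}(z)\ge\frac{\alpha_\sigma}{8h}. \tag{6}$$

Call it *left-critical* in the first case and *right-critical* in the second. Let $E_L$ be the expectation of the variable that equals $\Delta(f_\sigma,z)^2/\alpha_\sigma$ on left-critical pairs and 0 elsewhere. Define $E_R$ similarly. Then

$$\Phi(ab)\le8h^2(E_L+E_R). \tag{7}$$

*Step 3: growing one arm.* We generate the same distribution of $(\sigma,z)$ in another order. First choose $j$ and $q$. Next choose a uniform sequence $\pi_1,\dots,\pi_{N/2}$ of distinct pool links outside $q$, and choose the first $h$ increments of the bridge route uniformly. Fix all these choices.

Now choose $i$ uniformly, and take the state

$$\sigma_i=((\pi_1,\dots,\pi_i),\,q,\,\pi_{i+1}).$$

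Starting from $x_i$, the fixed increments determine a first quarter $B_i$. Complete it to a uniform crossing ending at $y_j$. By (P), the resulting distribution is the required one. In each layer, the label of $B_i$ is obtained from $i$ by a fixed translation of $\Gamma$. Hence the sets $B_i$ are pairwise disjoint.

Let $I$ be the set of indices $i$ for which some crossing with first quarter $B_i$ forms a left-critical pair with $\sigma_i$. Choose one such crossing $z^i$ for each $i\in I$. By Lemma 4, the expectation defining $E_L$, conditioned on our fixed choices, is at most

$$\frac2N\cdot\frac{16\cdot6^{4h}}{Nd}\sum_{i\in I}\sqrt{\alpha_{\sigma_i}}. \tag{8}$$

*Step 4: the cycles of cost zero.* Let $U^*$ be obtained from $U$ by complementing membership in the layers $2h+1,\dots,4h$. This set is again uniform. Moreover, $z\subseteq U^*$ holds exactly when $U\cap z$ is the first half of $z$.

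Let $i<i'$ belong to $I$, and put $C'=C((\pi_1,\dots,\pi_{i'}),q,z^{i'})$. Criticality gives $b(C')>0$. If $z^{i'}\subseteq U^*$, then Lemma 3(2) gives $\mathbf c^{\sigma_i,U}(C')=0$, which forces $f_{\sigma_i}(U)=0$. Thus $f_{\sigma_i}$ is at most the indicator of the event

$$\mathcal E_i=\{z^{i'}\not\subseteq U^*\text{ for all } i'\in I \text{ with } i'>i\}.$$

The conditions defining $(f_{\sigma_i})_{10}(z^i)$ say that $U^*$ avoids $B_i$ and contains $z^i\setminus B_i$. The later crossings avoid $B_i$, so $\mathcal E_i$ does not depend on $U^*\cap B_i$. Together with (6), this gives

$$\frac{\alpha_{\sigma_i}}{8h}\le(f_{\sigma_i})_{10}(z^i)\le\Pr[\,\mathcal E_i\mid z^i\subseteq U^*\,].$$

Lemma 5, with $k=4h$, now yields $\sum_{i\in I}\sqrt{\alpha_{\sigma_i}}\le\sqrt{8h}\cdot4^{4h}$. Substituting in (8) and averaging over the fixed choices, we obtain

$$E_L\le\frac{32\sqrt{8h}\cdot24^{4h}}{N^2d}.$$

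The same bound holds for $E_R$: exchange the arms, fix the last $h$ increments, complement the layers $1,\dots,2h$, and use Lemma 3(3).

By (7), $\Phi(ab)\le512\sqrt8\,h^{5/2}\,24^{4h}/(N^2d)$. Since $512\sqrt8<2^{11}$, $h^{5/2}\le3^h$ and $3\cdot24^4<2^{20}$, this proves (5). □

Let $\tau(n,m)$ be the maximum of $\tau(G,M)$ over networks with at most $n$ nodes and at most $m$ arcs.

**Corollary 1.** *For sufficiently large $n$ and $n\le m\le n^2$,*

$$nm/2^{O(\sqrt{\log n})}\le\tau(n,m)\le2nm .$$

*If also $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$, then $\tau(n,m)=\Theta(nm)$, with constants depending on $\varepsilon$.*

*Proof.* The upper bound is Theorem 1. Suppose that a positive integer $k$ satisfies $n\ge64k^2$ and $2n^{1+1/k}\le m\le n^2$. Let $N$ be the largest power of two not exceeding $n/(32k^2)$. Let $d$ be the largest power of two not exceeding $\min(N,m/n)$.

Then $d\ge2$ and $d^k\ge N$, so $h\le k$. The network of Section 2.1 therefore has at most $n$ nodes and at most $m$ arcs. Also $N\ge n/(64k^2)$ and $d\ge m/(64k^2n)$. Theorem 2 gives

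$$\tau(n,m)+1\ge nm/2^{O(k)}. \tag{9}$$

Taking $k=\lceil2/\varepsilon\rceil$ proves the second assertion.

For the first, take $k=\lceil\sqrt{\log n}\,\rceil$, so that $n^{1/k}\le2^k$. If $m\ge2n^{1+1/k}$, then (9) applies directly. Otherwise, apply it with $\lfloor n^{1-1/k}/2\rfloor$ nodes and $n$ arcs. This gives the lower bound $n^2/2^{O(k)}$, which suffices because $m<2^{k+1}n$. □

**Corollary 2.** *For every sufficiently large $n$, there is a network with at most $n$ nodes and maximum degree three, with a perfect matching $M$, such that*

$$\tau(G,M)\ge n^2/2^{O(\sqrt{\log n})}.$$

*Proof.* Start with a network given by Corollary 1 with at most $n/5$ nodes and at most $n/5$ arcs. If a node $u$ has degree at least four, add a link $(u',u'')$ and an arc $(u,u')$ outside $M$. Then move two of the old arcs at $u$, both outside $M$, to $u''$. The degree of $u$ drops by one, and the new nodes have degrees two and three.

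The alternating cycles before and after this step correspond bijectively. Their costs agree when the two new arcs have profit zero. Hence fixing these profits to zero turns a test for the new network into a test of the same size for the old one. After at most $2n/5$ steps, all degrees are at most three and there are at most $n$ nodes. □

## 3. Inverse assignment problem

If $G$ is bipartite, duality shows that $\mathbf c\in K(G,M)$ exactly when there are potentials with $c_{uw}\le y_u+y_w$ on all arcs and equality on $M$ [1]. Hence $\tau(G,M)\le m$, and the extra factor $n$ in Section 2 is due to odd cycles.

In this test the potentials are free. In the method of [6], they are determined by basic trees chosen in advance. We now count how many such trees are needed.

Consider $r\ge2$ persons and $r$ tasks, with all pairs allowed, and let $M=\{(i,i'):1\le i\le r\}$. Contracting $M$ gives the complete directed network on $r$ nodes, with lengths $\ell_{ij}=c_{ii'}-c_{ij'}$. The assignment is optimal exactly when there is no negative directed cycle.

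A basic tree containing $M$ becomes a set $T$ of arcs that forms a spanning tree when directions are ignored. Its *reduced costs* are $\ell_{ij}+y_i-y_j$, where $\mathbf y$ makes them vanish on $T$. The reduced cost of a nontree arc is the signed length of its fundamental cycle.

**Theorem 3.** *Consider families of basic trees that contain $M$ and do not depend on the profits.*

1. *The smallest family for which the signs of all reduced costs determine whether $M$ is optimal has $(r-1)!$ trees.*
2. *The smallest family that, whenever $M$ is optimal, contains a tree with all reduced costs nonnegative has $r^{r-2}$ trees.*

*Proof.* (1) Take the $(r-1)!$ directed Hamiltonian paths starting at node 1. Every directed cycle, after deletion of a suitable arc, is a segment of one of them. Its length is then the reduced cost of the deleted arc. Thus this family suffices.

Conversely, suppose that a directed Hamiltonian cycle $H$ is not a fundamental cycle of any tree in a family. Consider the vectors with $\ell(H)=0$ for which all other directed cycles are positive. They form a relatively open subset of a hyperplane. This subset is nonempty, as it contains the vector that is 0 on $H$ and 1 elsewhere.

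No nontree reduced cost is a multiple of the linear form $\ell(H)$, so we can choose such a vector at which none of them vanishes. Slightly shortening an arc of $H$ destroys optimality and changes no sign. Hence each of the $(r-1)!$ cycles $H$ must be fundamental for some tree of a sufficient family. That tree is $H$ minus an arc, so it determines $H$.

(2) If $M$ is optimal, a shortest path tree from node 1 has nonnegative reduced costs. By Cayley's formula, there are $r^{r-2}$ trees directed away from node 1, and they suffice.

For the lower bound, identify length vectors that differ by potentials. The nontree reduced costs of any tree are coordinates on this quotient space. The change of coordinates between two trees is integral in both directions, so it preserves volume. The sum $\sum_{i\neq j}\ell_{ij}$ is unchanged by potentials.

For each $T$, the vectors with nonnegative reduced costs and sum at most 1 therefore form a simplex, and all these simplices have the same volume. The $r^{r-2}$ trees above give simplices that cover the union of all of them. These $r^{r-2}$ simplices have disjoint interiors, since positive nontree reduced costs make the shortest path tree unique. Comparing volumes, no smaller family covers the union. □

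### 3.1. Comparison of negative cycle conditions

The assignment algorithm of [13] replaces the test of [6] by a search for a negative cycle. In a directed network, the absence of negative cycles is expressed by one inequality per arc, using potentials. For an undirected network $G$, let $\tau_0(G)$ be the least size of a linear test that accepts exactly the length vectors with no negative simple cycle. We show that $\tau_0$ is almost quadratic on all bounded-degree expanders.

An $n$-node graph is a *$\delta$-expander* if every set $S$ of at most $\lceil n/2\rceil$ nodes has at least $\delta|S|$ neighbours outside $S$. We use the following theorem of Krivelevich and Nenadov, presented in [8]. For every $\delta>0$ there is $\xi>0$ such that every sufficiently large $n$-node $\delta$-expander contains, as a minor, every graph with at most $\xi n/\log n$ nodes and arcs.

**Theorem 4.** *Fix $\delta>0$ and a bound on the degrees. Every sufficiently large $n$-node $\delta$-expander $G$ obeying this bound satisfies*

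$$n^2/2^{O(\sqrt{\log n})}\le\tau_0(G)\le O(n^2).$$

*Proof.* First, $\tau(H,M)\le\tau_0(H)$ for every network $H$ with a perfect matching $M$. To see this, introduce a variable $t$, and give an arc $e$ length $c_e-t$ if $e\in M$ and length $t-c_e$ otherwise. An alternating cycle $C$ has length $\mathbf c(C)$. Every other cycle has more arcs outside $M$ than in $M$, so it is positive for large $t$. Thus $\mathbf c\in K(H,M)$ exactly when some $t$ leaves no negative cycle.

Take $H$ from Corollary 2, with node bound $\lfloor\xi n/(3\log n)\rfloor$. It is a minor of $G$. Since its degrees are at most three, $G$ contains a subdivision of $H$. Put the length of each arc of $H$ on one arc of its subdividing path, and put zero on the rest of that path. Treat the lengths of all remaining arcs of $G$ as auxiliary variables. They can be taken arbitrarily large, so a test for $G$ becomes a test for $H$. Hence $\tau_0(G)\ge\tau_0(H)\ge\tau(H,M)$, which gives the lower bound.

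For the upper bound, replace each arc $e=(u,w)$ of $G$ by a link between new nodes $(e,u)$ and $(e,w)$, with profit equal to the length of $e$. For any two arcs $e,e'$ at $u$, join $(e,u)$ and $(e',u)$ by an arc of profit zero. Alternating cycles correspond to closed trails of $G$, with cost equal to length, and closed trails split into simple cycles. The new network has $O(n)$ nodes and arcs, so Theorem 1 applies. □

## 4. Conclusions

The optimality constraint of the inverse perfect matching problem has a formulation of linear size in bipartite networks, but it can require almost quadratic size in networks of maximum degree three. Its worst-case size is $\Theta(nm)$ for $n^{1+\varepsilon}\le m\le n^2$ with $\varepsilon>0$ fixed. For the assignment problem, repairing the test of Duin and Volgenant by adding fixed basic trees takes exactly $(r-1)!$ trees.

For bounded degree, a factor $2^{O(\sqrt{\log n})}$ remains between our bounds. We do not know whether the worst case there is $\Theta(n^2)$.
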